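# Weak convergence of weighted uniform empirical processes in growing dimension

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The weight functions under which the one-dimensional uniform empirical process converges weakly were determined by CHIBISOV [8] and O'REILLY [19]. EINMAHL, RUYMGAART and WELLNER [11] solved the corresponding problem for quadrants and rectangles in $[0,1]^d$. More general index classes are treated in ALEXANDER [1] and GINÉ and KOLTCHINSKII [14]. In [11] the dimension appears in the condition on the weight function, but it does not depend on the sample size $n$. We ask how fast it may grow with $n$ before the convergence is lost, and how the answer depends on the weight.

Two lines of work bear on this question. (I) Strong approximations couple the whole process with a Gaussian one. Up to logarithmic factors, MASSART [17] and RIO [20] obtained the error $n^{-1/(2d)}$; see also CATTANEO and YU [6]. DEDECKER, MERLEVÈDE and RIO [9] obtained a power of $n$ that is free of $d$, at the price of a power of $\log n$ that grows linearly in $d$. Bounds of either form are void once $d$ is of the order of $\log n$, and the lower bounds of BECK [3] concern fixed $d$. (II) CHERNOZHUKOV, CHETVERIKOV and KATO [7] couple only the supremum of the process, and then $d$ may be a small power of $n$. We know of no earlier determination of the range of dimensions for the process itself.

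It turns out that the transition lies far from both $\log n$ and the powers of $n$. For uniformly distributed observations and no weight, weak convergence in the sense of (1.4) below

$$\text{holds if}\quad d\le \frac{2^{\sqrt{\log_2 n}}}{\log n},\qquad\text{and fails if}\quad d\ge 2^{\sqrt{\log_2 n}}\,\log n, \tag{1.1}$$

for quadrants and rectangles alike. Roughly speaking, Donsker's theorem needs $d^{\log_2 d}$ observations. Suppose next that a set of volume $\sigma$ has weight $\sigma^\nu(1-\sigma)^{\tilde\nu}$, with $0\le\nu,\tilde\nu<1/2$, and that sets of volume below $\gamma\log n/n$ are omitted, as in [11]. Then (1.1) remains true with $2-2\nu$ in place of 2, both in the power and in the logarithm (Theorem 3.2). We do not decide what happens between the two bounds.

When no quadrant is omitted, a second obstruction appears. For regular sequences of dimensions below the range (1.1), we characterize the admissible weight functions of the volume among all continuous non-decreasing ones (Theorem 4.1). For the weight $\sigma^\nu$, $0<\nu<1/2$, the critical dimension then drops to an explicit multiple of $\log n$.

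The positive results rest on a coupling for classes of functions close to a linear space whose dimension may be almost $n$. The idea of embedding the summands in martingales and averaging their covariations is due to ELDAN, MIKULINCER and ZHAI [12]. Their Euclidean bound would require a space of dimension below $n^{1/2}$, which does not suffice for (1.1). Truncated Haar expansions were used for fixed $d$ in [9], and the fact that rectangles are governed by interactions of low order goes back at least to EVEN, GOLDREICH, LUBY, NISAN and VELIČKOVIĆ [13]. The negative results use the polynomial designs of NISAN and WIGDERSON [18], together with the link between small balls and quantization described in DEREICH, FEHRINGER, MATOUSSI and SCHEUTZOW [10].

We now fix the notation. Let $d=d_n$ and let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^d$. Lebesgue measure is written $|\cdot|$, and $|t|=t_1\cdots t_d$ for a point $t$. Let $\mathscr R$ be the class of rectangles $\prod_j(s_j,t_j]\subset[0,1]^d$, the empty one included, and $\mathscr R_0$ the subclass of quadrants, for which all $s_j=0$. For $f\in L^2([0,1]^d)$ put

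$$U_n(f)=n^{-1/2}\sum_{i=1}^n\Big(f(X_i)-\int f\Big). \tag{1.2}$$

Let $U$ be the continuous tied-down Brownian sheet on $[0,1]^d$ and $U(f)=\int f\,dU$, so that $U(f)$ is centred Gaussian with the covariances of $U_n(f)$. We write $U_n\{R\}$ and $U\{R\}$ if $f=1_R$, and $U_n(t)$ and $U(t)$ if $R$ is the quadrant with upper vertex $t$. Weight functions are taken from

$$\mathscr Q^*=\{q:[0,1]\to[0,\infty)\ :\ q\text{ continuous and non-decreasing},\ q>0\text{ on }(0,1]\}. \tag{1.3}$$

A *construction* is a choice, for each $n$, of a joint law for the sample and $U$. We say that *weak convergence holds* on $\mathscr C=\mathscr C_n\subset\mathscr R$ if, for some construction,

$$\sup_{R\in\mathscr C}\frac{|U_n\{R\}-U\{R\}|}{q(|R|)\,\tilde q(1-|R|)}\to_p0,\quad\text{as } n\to\infty, \tag{1.4}$$

where $0/0=0$. For fixed $d$ this is the property studied in [11]. By dropping coordinates, a construction yields one in every lower dimension, with no larger error. We call this *restriction*.

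We end this section with the known inequalities that will be used throughout. Part (a) is Lemma 19.33 in VAN DER VAART [22]. Part (b) follows from HAUSSLER [15], since $\mathscr R$ has Vapnik–Chervonenkis dimension $2d$. Part (c) follows from Haussler's bound, which holds for every underlying measure, and Corollary 5.1 in [7]. The versions for $U$ are obtained by letting $n\to\infty$ with $d$ fixed.

**Theorem 1.1** (basic inequalities). *There is an absolute constant $C$ with the following properties.*

(a) *If $\mathscr F$ is a finite class of bounded functions and $H=\log(2\,\#\mathscr F)$, then*

$$E\max_{f\in\mathscr F}|U_n(f)|\le C\Big(H^{1/2}\max_f\|f\|_2+n^{-1/2}H\max_f\|f\|_\infty\Big). \tag{1.5}$$

(b) *For $0<\varepsilon\le1$, every subclass of $\mathscr R$ contains an $\varepsilon$-net for the distance $|R\triangle R'|$ with at most $(C/\varepsilon)^{2d}$ members.*

(c) *For $0<\varepsilon\le1$,*

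$$E\sup_{|R\triangle R'|\le\varepsilon}|U_n\{R\}-U_n\{R'\}|\le C\Big(\big(d\varepsilon\log(e/\varepsilon)\big)^{1/2}+n^{-1/2}d\log(e/\varepsilon)\Big). \tag{1.6}$$

*Both* (1.5) *and* (1.6) *hold for $U$ without their last term.*

## 2. A coupling inequality

In this section $C$ denotes absolute constants, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

**Inequality 2.1.** *Let $n\ge3$, let $\mathscr F$ be a finite class of functions, $H=\log(2\,\#\mathscr F)$, and let $V\subset L^2$ be a subspace of dimension $D\ge1$. Let $\beta,\rho>0$ satisfy $D\le\beta^2$ and $\kappa:=\beta^2(\log n)^2/n\le1$. Suppose that for every $f\in\mathscr F$*

$$\|f\|_2\le1,\quad \|f\|_\infty\le\beta,\quad \operatorname{dist}_{L^2}(f,V)\le\rho,\quad \int_Bf^2\le\rho^2\ \text{ whenever } |B|\le D/\beta^2. \tag{2.1}$$

*Then there is a construction for which*

$$E\max_{f\in\mathscr F}|U_n(f)-U(f)|\le C\big((\rho+\kappa^{1/4})H^{1/2}+\kappa^{1/2}H\big). \tag{2.2}$$

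**Proof.** Let $\varphi$ be the column vector formed by an orthonormal basis of $V$, and let $B=\{\|\varphi\|>\beta\}$. Then $|B|\le D/\beta^2$ by Markov's inequality. Put

$$Y=\varphi1_{B^c}-\int\varphi1_{B^c},\qquad \Sigma=\int YY^T,\qquad v_f=\int f\varphi .$$

We have $\|Y\|\le2\beta$, $\Sigma\le I$ and $\|v_f\|\le1$. Up to an additive constant, $f-v_f^TY$ equals $(f-v_f^T\varphi)1_{B^c}+f1_B$. This function is bounded by $2\beta$ and has $L^2$-norm at most $2\rho$. By (1.5) its contribution is within the bound (2.2), whatever the construction.

Write $\|x\|_*=\max_f|v_f^Tx|$. It remains to construct the sample together with a vector $G$ of law $N(0,\Sigma)$ such that

$$E\|U_n(Y)-G\|_*\le C(\kappa^{1/4}H^{1/2}+\kappa^{1/2}H). \tag{2.3}$$

Indeed, $U$ can then be drawn from its conditional law given $U(Y)=G$.

We obtain the sample by thinning a larger one. For $i\le n^2$, let $Z_i$ be uniform points and $W_i$ standard Brownian motions, all independent. Let $\tau_i$ be the exit time of $W_i$ from $(-1/n,1-1/n)$. Call $Z_i$ selected if $W_i(\tau_i)=1-1/n$, an event of probability $1/n$, and let $M$ be the number of selected points. Let $X_1,X_2,\dots$ be the selected points in their original order, followed by new independent uniform points. This sequence is i.i.d. uniform and independent of $M$, and $E|M-n|\le n^{1/2}$.

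Let the $Z_i$ be known at time zero. The continuous martingale

$$S_t=n^{-1/2}\sum_{i\le n^2}W_i(t\wedge\tau_i)\,Y(Z_i)$$

has terminal value $S_\infty=n^{-1/2}\sum_{i\le M}Y(X_i)-n^{-3/2}\sum_{i\le n^2}Y(Z_i)$. Apply (1.5) to the last sum and, conditionally on $M$, to the $|M-n|$ terms by which the first sum differs from that in $U_n(Y)$. This gives

$$E\|U_n(Y)-S_\infty\|_*\le C(n^{-1/4}H^{1/2}+n^{-1/2}\beta H). \tag{2.4}$$

The covariation of $S$ has density

$$A_t=n^{-1}\sum_{i\le n^2}1_{\{\tau_i>t\}}Y(Z_i)Y(Z_i)^T,\qquad EA_t=h(t)\Sigma,\quad\text{where } h(t)=nP(\tau_1>t).$$

Here $\int_0^\infty h=nE\tau_1=1-1/n$, and hence $h(1)\le1$. From any starting point the mean exit time of a unit interval is at most $1/4$. The Markov property therefore gives $h(t)\le4^{2-t}$ for $t\ge1$.

By the representation theorem for continuous martingales ([16], Theorem II.7.1′), an extension of the probability space carries a $D$-dimensional Brownian motion $\tilde W$ with $S_t=\int_0^tA_s^{1/2}d\tilde W_s$. Put

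$$G_0=\int_0^\infty(h(t)\Sigma)^{1/2}d\tilde W_t,\qquad G=(1-1/n)^{-1/2}G_0 .$$

Then $G$ has law $N(0,\Sigma)$ and $E\|G-G_0\|_*\le CH^{1/2}/n$. Moreover $S_\infty-G_0=\int_0^\infty\Theta_t\,d\tilde W_t$, where $\Theta_t=A_t^{1/2}-(h(t)\Sigma)^{1/2}$. By the square root inequality for positive matrices ([4], Theorem X.1.1),

$$\|\Theta_t\|^2\le\|A_t-h(t)\Sigma\|.$$

We use the matrix Bernstein inequality ([21], Theorem 6.1.1). It states that independent centred symmetric $D\times D$ matrices with $\|\Xi_i\|\le b$ and $\|\sum E\Xi_i^2\|\le v$ satisfy

$$E\Big\|\sum\Xi_i\Big\|\le(2v\log2D)^{1/2}+\tfrac13b\log 2D.$$

The summands of $A_t$ lie between $0$ and $bI$ with $b=4\beta^2/n$, so after centring we may take $v=bh(t)$. As $D\le n$, we find

$$E\|\Theta_t\|^2\le C\big((h(t)\kappa/\log n)^{1/2}+\kappa/\log n\big).$$

Integrate this over $t\le3\log n$, using the Cauchy–Schwarz inequality. For larger $t$ use $E\|\Theta_t\|^2\le E\operatorname{tr}A_t+h(t)\le(D+1)h(t)$. The result is

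$$Q:=E\int_0^\infty\|\Theta_t\|^2dt\le C(\kappa^{1/2}+\kappa+1/n)\le C\kappa^{1/2}. \tag{2.5}$$

Finally, for $\theta>0$ let $\Phi(x)=\theta^{-1}\log\sum_f2\cosh(\theta v_f^Tx)$. Then $\Phi(x)\ge\|x\|_*$, $\Phi(0)=H/\theta$ and $\|\nabla\Phi\|\le1$. The Hessian of $\Phi$ is at most $\theta$ times a convex combination of the matrices $v_fv_f^T$, so that $\operatorname{tr}(\Theta_t\nabla^2\Phi\,\Theta_t)\le\theta\|\Theta_t\|^2$. Itô's formula yields

$$E\|S_\infty-G_0\|_*\le\inf_{\theta>0}\,(H/\theta+\theta Q/2)=(2HQ)^{1/2}. \tag{2.6}$$

Now (2.3) follows from (2.4)–(2.6). ∎

## 3. Critical dimensions for rectangles

Fix $\nu,\tilde\nu\in[0,1/2)$ and $\gamma\in(0,\infty)$, and put

$$w(\sigma)=\sigma^\nu(1-\sigma)^{\tilde\nu},\qquad z=2-2\nu,\qquad\mu=\max(\nu,\tilde\nu).$$

From now on the positive constants $c,C$ may depend on such fixed data, but not on $n$ or on the current value of $d$. For $\sigma=|R|\in(0,1)$ let $f_R=(1_R-\sigma)/w(\sigma)$. We have $w(\sigma)\ge(\sigma(1-\sigma))^\mu$, and $\int|1_R-\sigma|^r\le\sigma(1-\sigma)$ for $r\ge2$. Hence $\|f_R\|_{1/\mu}\le1$, and

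$$\|f_R\|_2^2\le(\sigma(1-\sigma))^{1-2\mu},\qquad\|f_R\|_\infty\le(\sigma(1-\sigma))^{-\mu},\qquad\int_Bf_R^2\le|B|^{1-2\mu}, \tag{3.1}$$

the last by Hölder's inequality. We begin with the subspace to which Inequality 2.1 will be applied.

**Lemma 3.1.** *There is $C=C(\nu,\tilde\nu)$ such that, for all integers $d\ge2$ and $1\le p\le d$, some subspace $V\subset L^2$ satisfies*

$$1\le\dim V\le\Big(\frac{Cd\log d}{p}\Big)^p,\qquad \operatorname{dist}_{L^2}(f_R,V)^2\le3z^{-p}\quad\text{whenever } 0<|R|<1. \tag{3.2}$$

**Proof.** If $\|f_R\|_2^2\le z^{-p}$, the distance bound holds for any $V$. By (3.1) we therefore need only consider rectangles with $\sigma(1-\sigma)\ge e^{-Cp}$. Let $u_1,\dots,u_d$ be the side lengths of $R$.

We use the orthonormal basis of products $\psi=h_1\otimes\dots\otimes h_d$, where each $h_j$ is a Haar function or the constant 1. Let $\deg\psi$ be the number of non-constant factors. For $0<u\le1$,

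$$u^2+zu(1-u)=u\big(1+(z-1)(1-u)\big)\le ue^{(z-1)(1-u)}\le u^{2\nu}.$$

Consequently

$$\sum_\psi z^{\deg\psi}\langle f_R,\psi\rangle^2=\frac{\prod_j\big(u_j^2+zu_j(1-u_j)\big)-\sigma^2}{w^2(\sigma)}\le\frac{\sigma^{2\nu}(1-\sigma^z)}{w^2(\sigma)}\le2. \tag{3.3}$$

This controls the degree, and we next control the resolution. To the Haar function $h$ with support $((i-1)2^{-k},i2^{-k}]$ assign the cost

$$\omega(h)=\max\big(\min(i,2^k+1-i),\ 2^k/d\big).$$

Put $\omega(1)=1$ and $\omega(\psi)=\prod_j\omega(h_j)$. Summing over the non-constant Haar functions, we have

$$\sum_h\omega(h)^{-3}\le2\sum_{i\ge1}i^{-2}\sum_{k\ge0}\min(1,d2^{-k})\le C\log d. \tag{3.4}$$

Let $0\le y\le1$, $y'=y+1/d$ and $\xi_k=2^ky'$. At level $k$, at most one Haar coefficient of $1_{(0,y]}$ is non-zero. Its square is at most $\min(2^ky^2,2^{-k})$, and the corresponding cost is at most $1+\xi_k$. Thus

$$\sum_h\omega(h)^{1/2}\langle1_{(0,y]},h\rangle^2\le y'\sum_{k\ge0}\min(\xi_k,1/\xi_k)(1+\xi_k)^{1/2}\le Cy'.$$

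By symmetry the same holds for $(1-y,1]$. The complement of the $j$-th side of $R$ consists of two such intervals, of total length $1-u_j$. Since $\sum_j(1-u_j)\le\log(1/\sigma)$, there is a constant $C_1$ with

$$\sum_\psi\omega(\psi)^{1/2}\langle f_R,\psi\rangle^2\le w^{-2}(\sigma)\prod_j\big(1+C(1-u_j)+C/d\big)\le\frac{e^C\sigma^{-C}}{\sigma(1-\sigma)}\le e^{C_1p}. \tag{3.5}$$

Let $V$ be spanned by the $\psi$ with $\deg\psi\le p$ and $\omega(\psi)\le\Lambda:=(2e^{C_1})^{2p}$. By (3.3) and (3.5) the squared distance from $f_R$ to $V$ is at most $2z^{-p}+2^{-p}\le3z^{-p}$. By (3.4),

$$\dim V\le\Lambda^3\sum_{\deg\psi\le p}\omega(\psi)^{-3}\le\Lambda^3(C\log d)^p\sum_{k\le p}\binom dk\le\Lambda^3(C\log d)^p(ed/p)^p.\qquad∎$$

The next inequality shows that the base $z$ in (3.2) is also an obstacle to every construction.

**Inequality 3.1.** *Let $p\ge2$ be an integer, let $d\ge4p^4$, and let $\mathscr A$ be the class of quadrants with $e^{-p}/4\le|R|\le e^{-p/2}$. For every construction,*

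$$P\Big(\sup_{R\in\mathscr A}\frac{|U_n\{R\}-U\{R\}|}{|R|^\nu}\le\frac{d^{1/2}z^{-p/2}}{80\,p^{1/4}}\Big)\le2^{\,nd-(d/(4p^2))^p}. \tag{3.6}$$

**Proof.** Put $s=p^2$ and choose a prime $b$ with $d/(4s)\le b\le d/(2s)$. Then $b\ge s$. Label $sb$ of the coordinates by the pairs in $\{1,\dots,s\}\times\mathbf F_b$, and let $T$ be a set of $d'=\lceil d/2\rceil$ other coordinates. For each of the $b^p$ polynomials $\pi$ of degree less than $p$ over $\mathbf F_b$, let

$$S_\pi=\{(i,\pi(i)):1\le i\le s\}.$$

Two different sets $S_\pi$ have fewer than $p$ elements in common.

Put $u=e^{-1/(zp)}$. Let $t_j=u$ for the labelled coordinates and $t_j=1-1/d'$ for $j\in T$. For $S\subset T$, let $R(\pi,S)$ be the quadrant defined by $x_j\le t_j$, $j\in S_\pi\cup S$. Then

$$u^s/4\le|R(\pi,S)|\le u^s=e^{-p/z}, \tag{3.7}$$

so these quadrants belong to $\mathscr A$. On them, $U_n$ is determined by the indicators $1\{X_{ij}\le t_j\}$. The array $(U_n\{R(\pi,S)\})_{\pi,S}$ therefore takes at most $2^{nd}$ values.

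Write $1\{x_j\le t_j\}=t_j(1+a_j\chi_j(x))$, where $a_j=((1-t_j)/t_j)^{1/2}$ and $\chi_j$ has mean 0 and variance 1. The variables $\zeta_J=U(\prod_{j\in J}\chi_j)$, $J\ne\emptyset$, are independent standard normal, and

$$U\{R(\pi,S)\}=|R(\pi,S)|\sum_{\emptyset\ne J\subset S_\pi\cup S}\zeta_J\prod_{j\in J}a_j .$$

Let $U'(\pi,S)$ be the part of this expression that comes from sets $J$ with exactly $p$ labelled coordinates and one coordinate in $T$. The array $U'$ is independent of the remaining part. No such $J$ occurs for two different polynomials. Hence

$$U'(\pi,S)=\frac{|R(\pi,S)|}{u^s}\Big(\frac{\lambda}{d'-1}\Big)^{1/2}\sum_{j\in S}g_{\pi,j},\qquad\lambda=u^{2s}\binom sp\Big(\frac{1-u}{u}\Big)^p,$$

where the $g_{\pi,j}$ are independent standard normal.

Since $d'\ge32$, Chebyshev's inequality gives $P(\sum_{j\in T}g_{\pi,j}^+\le d'/4)\le1/2$. For each $\pi$ take $S=\{j:g_{\pi,j}>0\}$. With $r=(\lambda d')^{1/2}/16$, (3.7) and independence yield

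$$P\big(\max_{\pi,S}|U'(\pi,S)|\le r\big)\le2^{-b^p}.$$

By ANDERSON's inequality [2], a translate of a symmetric convex set has no larger centred Gaussian measure than the set itself. Conditioning on $U-U'$, we see that $U$ lies within $r$ of any given array with probability at most $2^{-b^p}$. Summation over the possible values of $U_n$ gives

$$P\big(\max_{\pi,S}|U_n\{R(\pi,S)\}-U\{R(\pi,S)\}|\le r\big)\le2^{nd-b^p}. \tag{3.8}$$

It remains to estimate $\lambda$. We have $(1-u)/u\ge1/(zp)$, $\binom sp\ge(s-p)^p/p!\ge s^p/(4\,p!)$ and $p!\le e\,p^{p+1/2}e^{-p}$. As $e^p=u^{-zs}$, it follows that

$$\lambda\ge\frac{u^{2s}e^pz^{-p}}{11\,p^{1/2}}=\frac{u^{2\nu s}z^{-p}}{11\,p^{1/2}}.$$

Together with (3.7), (3.8) and $16\sqrt{22}<80$, this proves (3.6). ∎

For $\mathscr C=\mathscr R$ or $\mathscr R_0$, and for $x>1$, define

$$\Delta_n(\mathscr C)=\sup_{R\in\mathscr C,\ |R|\ge\gamma\log n/n}\frac{|U_n\{R\}-U\{R\}|}{w(|R|)},\qquad r_n(x)=z^{-\log n/(2\log x)}. \tag{3.9}$$

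The two bounds in the following theorem differ by at most a power of $\log n$.

**Theorem 3.1.** *Suppose that $(\log d_n)^2/\log n$ is bounded away from $0$ and $\infty$.*

(i) *There is a construction with $\Delta_n(\mathscr R)=O_p\big((d\log n)^{1/2}r_n(d)\big)$. If $\nu=0$, this holds without the restriction $|R|\ge\gamma\log n/n$.*

(ii) *There is $c>0$ such that, for every construction,*

$$P\big(\Delta_n(\mathscr R_0)\ge c\,d^{1/2}(\log n)^{-1/8}\,r_n(d/\log n)\big)\to1,\quad\text{as } n\to\infty.$$

**Proof.** (i) Both $d$ and $1/r_n(d)$ are $n^{o(1)}$, so terms of order $O_p(n^{-c})$ may be ignored. Choose $\theta>1$ with $\theta\mu<1/2$, and put $\varepsilon=n^{-\theta}$. Let $\mathscr N$ be an $\varepsilon$-net of the class $\{R:|R|(1-|R|)\ge\varepsilon\}$, as in Theorem 1.1(b). Let $\mathscr F=\{f_R:R\in\mathscr N\}$, so that $H\le Cd\log n$.

Take $V$ from Lemma 3.1 with $p=\lfloor\log n/\log d\rfloor-k$, where $k$ is a fixed integer. Then $p$ is of the order of $\log d$. Hence there is a constant $A$, not depending on $k$, such that for large $n$

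$$z^p\le d^A,\qquad D\le C^pd^p\le nd^{A-k}.$$

Put $\beta^2=nd^{-k/2}$ and $\rho^2=3z^{-p}$. Then $D/\beta^2\le d^{A-k/2}$ and $\kappa=d^{-k/2}(\log n)^2$. We fix $k$ so large that, eventually,

$$\max\big((D/\beta^2)^{1-2\mu},\ \kappa^{1/2},\ \kappa H\big)\le z^{-p}.$$

Also $\|f\|_\infty\le n^{\theta\mu}\le\beta$ for $f\in\mathscr F$ and large $n$. In view of (3.1), Inequality 2.1 applies. It gives a construction with

$$E\max_{R\in\mathscr N}\frac{|U_n\{R\}-U\{R\}|}{w(|R|)}\le C(z^{-p}H)^{1/2}\le C(d\log n)^{1/2}r_n(d). \tag{3.10}$$

If $|R|(1-|R|)\ge\varepsilon$ and $|R\triangle R'|\le\varepsilon$, then $w(|R'|)\le2w(|R|)$ and $w(|R|)\ge n^{-\theta\mu}$. By (1.6), the supremum over all such $R$ is at most twice the maximum in (3.10), plus $O_p(n^{\theta\mu-1/2}d\log n)$.

For large $n$, the remaining rectangles in (3.9) have $1-|R|\le2\varepsilon$, and so they contain $(2\varepsilon,1-2\varepsilon]^d$. With probability at least $1-4nd\varepsilon\to1$, this cube contains the whole sample. In that case $U_n\{R\}=n^{1/2}(1-|R|)$, and

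$$|U_n\{R\}|/w(|R|)\le C(n\varepsilon)^{1/2}=O(n^{-c}).$$

For $U$ we use (1.6), with $R'$ the unit cube, on each of the ranges $\varepsilon_j/2<1-|R|\le\varepsilon_j$, where $\varepsilon_j=2^{1-j}\varepsilon$. The expected supremum of $|U\{R\}|/w(|R|)$ over these rectangles is at most

$$C\sum_{j\ge0}\varepsilon_j^{1/2-\tilde\nu}\big(d\log(e/\varepsilon_j)\big)^{1/2}=O(n^{-c}).$$

If $\nu=0$, the rectangles with $|R|\le2\varepsilon$ contribute $O_p(n^{-c})$, by (1.6) with $R'=\emptyset$.

(ii) Let $p=\lceil\log n/\log(d/\log n)\rceil+k$. For large $n$ we have $4p^2\le C\log n$ and $C^p\le d^A$, with $C$ and $A$ not depending on $k$. If the integer $k$ is fixed large enough, then eventually

$$\big(d/(4p^2)\big)^p\ge d^{-A}\,n\,(d/\log n)^k\ge2nd.$$

Moreover $d\ge4p^4$ and $e^{-p}/4\ge\gamma\log n/n$ for large $n$. Since $w(\sigma)\le\sigma^\nu$, the assertion follows from Inequality 3.1. ∎

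We can now locate the transition. Put

$$d_n^*=\exp\big((\log(2-2\nu)\cdot\log n)^{1/2}\big). \tag{3.11}$$

**Theorem 3.2.** *Let $\nu,\tilde\nu\in[0,1/2)$ and $\gamma\in(0,\infty)$.*

(i) *If $d_n\le d_n^*/\log n$ for all large $n$, then $\Delta_n(\mathscr R)\to_p0$ for some construction. If $\nu=0$, this holds without the restriction $|R|\ge\gamma\log n/n$.*

(ii) *If $d_n\ge d_n^*\log n$ along a subsequence, then $\Delta_n(\mathscr R_0)\to_p\infty$ along that subsequence, for every construction.*

**Proof.** The function $r_n$ is increasing, and $r_n^2(d_n^*)=1/d_n^*$.

(i) By restriction we may assume that $d=\lfloor d_n^*/\log n\rfloor$. With $l=\log d_n^*$ we have

$$\log\big(1/r_n^2(d)\big)\ge l^2/(l-\log\log n)\ge l+\log\log n.$$

Hence $d\log n\cdot r_n^2(d)\le1/\log n$, and Theorem 3.1(i) applies.

(ii) By restriction we may assume that $d=\lceil d_n^*\log n\rceil$. The lower bound in Theorem 3.1(ii) is then at least $c(\log n)^{3/8}$. ∎

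The case $\nu=\tilde\nu=0$ is (1.1). Comparison with powers extends the result to other weights.

**Corollary 3.1.** *Let $q,\tilde q\in\mathscr Q^*$ satisfy*

$$\lim_{\sigma\downarrow0}\frac{\log q(\sigma)}{\log\sigma}=\nu<\frac12,\qquad\limsup_{\sigma\downarrow0}\frac{\log\tilde q(\sigma)}{\log\sigma}<\frac12,$$

*and put $\alpha=\limsup_n(\log d_n)^2/\log n$. Let $\mathscr C_n$ consist of the rectangles, or of the quadrants, with $|R|\ge\gamma\log n/n$. Then weak convergence holds on $\mathscr C_n$ if $\alpha<\log(2-2\nu)$, and fails if $\alpha>\log(2-2\nu)$.*

**Proof.** For some $\tilde\nu<1/2$ and every $\eta>0$ there are constants such that

$$c\,\sigma^{\nu+\eta}(1-\sigma)^{\tilde\nu}\le q(\sigma)\tilde q(1-\sigma)\le C\sigma^{\max(\nu-\eta,0)}.$$

Apply Theorem 3.2 to the two bounds, with $\eta$ small. ∎

For $d\le n$, (1.6) shows that even independent $U_n$ and $U$ are at unweighted distance $O_p(d^{1/2})$. We can say exactly when this trivial order can be improved.

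**Theorem 3.3.** *Let $d_n\to\infty$ and let $\mathscr C=\mathscr R$ or $\mathscr R_0$. There is a construction with*

$$d^{-1/2}\sup_{R\in\mathscr C}|U_n\{R\}-U\{R\}|\to_p0,\quad\text{as } n\to\infty, \tag{3.12}$$

*if and only if $\log d_n/\log n\to0$.*

**Proof.** Take $\nu=\tilde\nu=0$.

($\Leftarrow$) Fix $p$. Apply Inequality 2.1 to the $f_R$ in a $2^{-p}$-net of $\{R:0<|R|<1\}$, with $V$ from Lemma 3.1, $\rho^2=3\cdot2^{-p}$ and $\beta=n^{1/4}$. Here $D=n^{o(1)}$, $H\le Cdp$ and $\kappa H\to0$. In combination with (1.6), this shows that the expectation of the left side of (3.12) has upper limit at most $C(p2^{-p})^{1/2}$. Now let $p=p_n\to\infty$ sufficiently slowly.

($\Rightarrow$) Suppose that $d\ge n^\eta$ along a subsequence, for some $\eta>0$, and fix an integer $p>2+1/\eta$. Along this subsequence, eventually $d\ge4p^4$ and $(d/(4p^2))^p\ge2nd$. Inequality 3.1 then excludes (3.12). ∎

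## 4. Weight functions for quadrants without truncation

We now keep all quadrants and take $\tilde q\equiv1$. The observation that spans the smallest quadrant then matters, as it does in [11]. The relevant condition is

$$nP\big(q(|X_1|)\le\lambda n^{-1/2}\big)\to0,\quad\text{as } n\to\infty,\quad\text{for all }\lambda>0, \tag{4.1}$$

where $X_1$ has dimension $d_n$. It is explicit, because $\log(1/|X_1|)$ is a sum of $d$ independent standard exponential variables:

$$K_d(\sigma):=P(|X_1|\le\sigma)=\sigma\sum_{k<d}\frac{(\log1/\sigma)^k}{k!}. \tag{4.2}$$

For fixed $d\ge2$, (4.1) amounts to $q^2(\sigma)/(\sigma(\log1/\sigma)^{d-1})\to\infty$ as $\sigma\downarrow0$. This is the condition of Theorem 2.1 in [11], and it is the envelope condition of [1] in this setting. We show that (4.1) remains the right condition for sequences that satisfy

$$\begin{gathered}d_n\to\infty,\qquad x\mapsto d_{\lfloor x\rfloor}\text{ is slowly varying},\qquad d_n/\log n\text{ has a limit in }[0,\infty],\\ \limsup_n\,(\log d_n)^2/\log n<\log2 .\end{gathered} \tag{4.3}$$

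If the last upper limit exceeds $\log2$, no $q\in\mathscr Q^*$ is admissible, by Theorem 3.2(ii) with $\nu=\tilde\nu=0$.

**Theorem 4.1.** *Assume* (4.3) *and let $q\in\mathscr Q^*$. There is a construction with*

$$\sup_{t\in[0,1]^d}|U_n(t)-U(t)|/q(|t|)\to_p0,\quad\text{as } n\to\infty, \tag{4.4}$$

*if and only if* (4.1) *holds. The necessity of* (4.1) *does not require* (4.3).

**Proof.** ($\Leftarrow$) By (4.3), restriction and Theorem 3.1(i), there are $c_1>0$ and a construction with

$$\sup_t|U_n(t)-U(t)|=o_p(\delta_n),\qquad\delta_n=\exp\big(-c_1(\log n)^{1/2}\big).$$

This settles the points with $q(|t|)>\delta_n$, and the whole assertion if $q(0)>0$. So let $q(0)=0$. We show that $U/q$ and $U_n/q$ are both negligible on $\{q(|t|)\le\delta_n\}$.

We first derive lower bounds for $q$. For small $\sigma>0$ write $L=\log(1/\sigma)$ and $m=\lfloor q^{-2}(\sigma)\rfloor$. Condition (4.1), at sample size $m$ and with $\lambda=1$, gives $mK_{d_m}(\sigma)\to0$ as $\sigma\downarrow0$. Hence, for small $\sigma$,

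$$q^2(\sigma)\ge K_{d_m}(\sigma)\qquad\text{and}\qquad L\ge d_m/2, \tag{4.5}$$

the second by the law of large numbers. We claim that, for every $k\in\mathbf N$ and all large $n$,

$$q^2(\sigma)\ge\sigma\,(d_nL\log n)^k\quad\text{whenever }0<q(\sigma)\le2\delta_n. \tag{4.6}$$

The values of $\sigma$ in question tend to zero uniformly. They satisfy $L\ge c_1(\log n)^{1/2}$, since $\sigma\le q^2(\sigma)$ by (4.5). If $d_n/\log n$ is bounded, then $d_nL\log n\le CL^5$, while $K_{d_m}(\sigma)\ge\sigma L^{5k+1}/(5k+1)!$ because $d_m\to\infty$. This proves (4.6) in that case. If $d_n/\log n\to\infty$, then (4.5) gives $\log m=o(L)$, that is, $\log(1/q(\sigma))=o(L)$. As $q(\sigma)\le2\delta_n$, it follows that $(\log n)^{1/2}=o(L)$, and therefore $\log(d_nL\log n)=o(L)$. Since $\log(q^2(\sigma)/\sigma)=L-o(L)$, (4.6) holds again.

For $U$, split the region according to $j\le\log(1/|t|)<j+1$. By (1.6), and (4.6) with $k=4$,

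$$E\sup_{q(|t|)\le\delta_n}|U(t)|/q(|t|)\le C\sum_{j\ge1}\frac{(dj)^{1/2}}{(dj\log n)^2}\to0.$$

For $U_n$, fix a large $\lambda$. By (4.1), with probability tending to one no observation lies in $\{t:n^{1/2}q(|t|)\le\lambda\}$. On this set we then have $U_n(t)=-n^{1/2}|t|$, and (4.6) gives $|U_n(t)|/q(|t|)\le\lambda/\log n$.

The rest of the region is covered by the $O(\log n)$ sets

$$T_y=\{t:y<n^{1/2}q(|t|)\le2y\},\qquad y=2^j\lambda<n^{1/2}\delta_n,\quad j\ge0.$$

Let $\sigma_y$ be the largest solution of $n^{1/2}q(\sigma)=2y$. Then $|t|\le\sigma_y$ on $T_y$, and (4.6) with $k=9$ gives

$$n\sigma_y\le4y^2(d\log n)^{-9}. \tag{4.7}$$

By (1.6) with $\varepsilon=\max(\sigma_y,1/n)$,

$$E\sup_{t\in T_y}|U_n(t)|/q(|t|)\le C\big((d\log n)^{-4}+y^{-1}d\log n\big).$$

The sum of these bounds over $y\ge(d\log n)^2$ tends to zero.

Now let $\lambda\le y<(d\log n)^2$. Take $\sigma=\sigma_y$, with $L$ and $m=\lfloor n/(4y^2)\rfloor$ as above, and put

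$$g=K_{d_m}(\sigma)/\sigma=\sum_{k<d_m}L^k/k!.$$

By (4.5) we have $n\sigma\le4y^2/g$, and by (4.7) we have $n\sigma\le1/(4y^2)$ for large $n$. Since $L\ge d_m/2$, the term $k=\lfloor d_m/4\rfloor$ of $g$ is at least $2^k$. Thus

$$n\sigma\le g^{-1/2},\qquad g\ge e^{cd_m}. \tag{4.8}$$

Let $J=\lceil d/(d_m-1)\rceil$. Potter's bound for slowly varying functions ([5], Theorem 1.5.6) gives $J\le C(n/m)^{1/4}\le Cy^{1/2}$. Every $k<d$ is a sum of $J$ non-negative integers $k_i<d_m$, and $k!\ge\prod k_i!$. Hence $\sum_{k<d}L^k/k!\le g^J$.

Put $N=\lceil y^{3/4}\rceil$. If $t$ is the coordinatewise maximum of $N$ given observations, then $|t|^N$ has the law of $|X_1|$. The probability that some quadrant of volume at most $\sigma$ contains $N$ or more observations is therefore at most

$$\binom nNK_d(\sigma^N)\le\frac{(n\sigma)^N}{N!}\,N^dg^J\le\frac{g^{-N/2+CJ\log(eN)}}{N!}\le\frac1{N!}. \tag{4.9}$$

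Here we used (4.8) and $d\le Jd_m$, and the last step holds once $\lambda$ exceeds a constant. Outside this event $n^{1/2}|U_n(t)|\le y^{3/4}$ on $T_y$, because $n\sigma\le1$. This gives $|U_n(t)|/q(|t|)\le\lambda^{-1/4}$ on $T_y$. The bounds (4.9) add up over $y$ to at most $C\lambda^{-3/4}$. Letting $n\to\infty$ and then $\lambda\to\infty$ proves (4.4).

($\Rightarrow$) As in [11], one observation suffices. As $t$ increases to $X_i$ along the segment from the origin, $U_n$ jumps by at least $n^{-1/2}$ at the endpoint, whereas $U$ is continuous. The supremum in (4.4) is therefore at least $(2n^{1/2}\min_iq(|X_i|))^{-1}$. Hence (4.4) implies $n^{1/2}\min_iq(|X_i|)\to_p\infty$, which is equivalent to (4.1). ∎

For power weights the regularity assumptions on $d_n$ can be dropped.

**Corollary 4.1.** *Let $q(\sigma)=\sigma^\nu$ with $0<\nu<1/2$. Put $a=1/(2\nu)$, and let $c_\nu$ be the unique root in $(0,a)$ of*

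$$a-c-c\log(a/c)=1. \tag{4.10}$$

*Then* (4.4) *holds for some construction if $\limsup_n d_n/\log n<c_\nu$, and for no construction if $\limsup_n d_n/\log n>c_\nu$.*

**Proof.** Denote the left side of (4.10) by $I(c)$. It decreases strictly from $a>1$ to $0$ on $(0,a)$. In dimension $\lceil c\log n\rceil$, with $0<c<a$, Cramér's theorem shows that the probability in (4.1) equals $n^{-I(c)+o(1)}$. For $c<c_\nu$ Theorem 4.1 applies to this sequence, and restriction gives the first assertion. For $c>c_\nu$ the left side of (4.1) tends to infinity. Since it increases with the dimension, the second assertion follows from the necessity of (4.1). ∎
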